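# A Sharp Detection Boundary for Testing Stationarity without Nuisance Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Offline reinforcement learning pools data over time, which is justified when the transition function is stationary. The doubly robust test of Wang, Shi and Wu (2023) checks this assumption with two nuisance models, one for the transition function and one for the state-action density. We ask what can be tested when neither is trusted, and one knows only that the density stays within a factor $\Gamma$ of its initial value. We give a test that is valid in finite samples without smoothness or mixing assumptions, and we prove a matching lower bound. A change is detectable essentially when single trajectories reveal it with a likelihood ratio above $\Gamma$. With $N$ subjects and a long horizon $T$, the smallest detectable change at time $t_0$ has size
$$\frac{\log\Gamma}{\sqrt{2\min(t_0,T-t_0)\log(N\log^2\Gamma)}},$$
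and the constant is sharp. For fixed $\Gamma>1$, squaring the number of subjects is therefore worth as much as doubling the horizon. For every horizon, we also characterize the trajectory laws that cannot be distinguished from a stationary process started within a factor $\Gamma$ of equilibrium.

## 1. Introduction

Offline reinforcement learning (RL) estimates a policy from previously recorded trajectories. Most methods treat the environment as a Markov decision process (MDP) whose transition function does not depend on time. This can fail in mobile health, where the response to an intervention tends to fade. Tests of stationarity tell the analyst whether early and late data can be pooled.

**Motivations** Wang et al. (2023) developed such a test for high-dimensional states. It is a cumulative sum (CUSUM) statistic built from an estimated transition function and estimated state-action densities, whose ratios are taken to be bounded. Their size theorem is bidirectional: either the number of subjects $N$ or the horizon $T$ may diverge, and the required rates are stated in terms of $NT$. The theorem assumes that both nuisance estimators converge. It also assumes that the process starts in equilibrium, which the authors describe as a simplification.

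Subjects entering a trial are seldom exactly in equilibrium, and convergence rates are hard to verify. Suppose we keep only a bound on the density ratio. Is stationarity still testable, and can subjects still be traded for time points?

Conditional two-sample testing is impossible in general, which suggests that nothing can be done. An MDP has more structure, however, because each response is the next covariate. The unknown density ratio enters a stretch of trajectory only once, however long the stretch is. We determine exactly how much this is worth.

**Related work** Li et al. (2022) test stationarity of the optimal Q-function and establish size and power using sieve approximation. Wang et al. (2023) replace the sieve by machine learning estimators and establish size. Nair & Janson (2023) give exact randomization tests when the algorithm that assigned the actions is known. To our knowledge, no earlier work gives a valid test or a detection boundary under a density ratio bound alone.

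Shah & Peters (2020) proved that conditional independence is untestable with continuous covariates, and Lee et al. (2024) did the same for conditional two-sample testing. We borrow the device of Shah and Peters of hiding information in the fine digits of a continuous variable. We also use the classical correspondence between stationary marginals and circulations on a de Bruijn graph, together with the circulation theorem of Hoffman (1960).

The calibration of our test is known. Comparing a count with a binomial law of parameter $\Gamma/(1+\Gamma)$ goes back to Rosenbaum (1987). The version with guesses and abstentions is used in privacy auditing by Steinke et al. (2023). Rosenbaum (2010) showed that emphasizing large responses can reduce sensitivity to bounded bias.

**Our contributions** Methodologically, we reduce stationarity testing to guessing whether a trajectory segment is early or late. Any fitted model may make the guesses without affecting validity. Theoretically, we find all testable implications of stationarity with a warm start (Theorem 3.1). We then prove that our test attains the detection boundary at each local alternative in a broad class, for any relative growth of $N$ and $T$ (Theorem 3.6), and we evaluate the boundary (Theorem 3.7). The main new step is the lower bound. It builds a stationary process that imitates the alternative by reweighting rare excursions according to all the positions they could occupy.

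## 2. Preliminaries

### 2.1. Data and Problem Formulation

The state space is $[0,1]^d$ and the action space is finite. Rewards are included in the next state. We observe $N$ independent copies of $X_{0:T}=(X_0,\dots,X_T)$, where $X_t=(S_t,A_t)\in\mathcal X$. Let $Q$ be the law of one trajectory and $Q_{i:j}$ that of $X_{i:j}$.

The transition density at time $t$ is $p_t(s'|a,s)$. Actions follow an unknown, time-invariant policy that depends on the current state. Thus $(X_t)$ is a Markov chain. We write $k_t(x,x')$ for its transition density and $\omega_t$ for its marginal density, both relative to the uniform law on $\mathcal X$.

Fix $\Gamma\ge1$ and put $\gamma=\log\Gamma$. We use two null hypotheses.

- $H_0(\Gamma)$: $p_t$ does not depend on $t$, and $\Gamma^{-1}\omega_0\le\omega_t\le\Gamma\omega_0$ for all $t\le T$.
- $H_0^w(\Gamma)$, a *warm start*: $p_t$ does not depend on $t$, the chain is uniformly ergodic with invariant density $\omega_\infty$, and $c\,\omega_\infty\le\omega_0\le\Gamma c\,\omega_\infty$ for some $c>0$.

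The warm start inequalities pass from $\omega_0$ to every $\omega_t$, so $H_0^w(\Gamma)$ implies $H_0(\Gamma)$. The case $\Gamma=1$ is an equilibrium start. We prove validity on the larger class and lower bounds on the smaller one, so our boundary holds for every class in between.

For a level $\alpha\in(0,1)$, let $\beta_N(Q)$ be the supremum of the power at $Q$ over all tests of level $\alpha$ on $H_0^w(\Gamma)$. These tests may be tailored to $Q$.

### 2.2. From Transitions to Segments

A naive approach compares the laws of single transitions at two times. Under the null these may differ by a factor $\Gamma$, which masks changes much smaller than $\gamma$.

Instead, take a lag $j\in\{1,\dots,T\}$ and compare the early segment $X_{0:T-j}$ with the late segment $X_{j:T}$. Their likelihood ratio is
$$\frac{dQ_{j:T}}{dQ_{0:T-j}}(x)=\frac{\omega_j(x_0)}{\omega_0(x_0)}\,e^{\ell_j(x)},\qquad \ell_j(x)=\sum_{t=0}^{T-j-1}\log\frac{p_{t+j}(s_{t+1}|a_t,s_t)}{p_t(s_{t+1}|a_t,s_t)}.\tag{1}$$
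The policy cancels. Under $H_0(\Gamma)$ the ratio lies in $[\Gamma^{-1},\Gamma]$, whereas under an alternative $\ell_j$ accumulates along the segment. We set $\ell_j=0$ for $j\ge T$.

## 3. Method

### 3.1. The Testable Implications

Call a law $Q$ on $\mathcal X^{T+1}$ *$\Gamma$-balanced* if, for every Borel set $U\subseteq\mathcal X^T$,
$$Q(X_{0:T-1}\notin U,\ X_{1:T}\in U)\le\Gamma\,Q(X_{0:T-1}\in U,\ X_{1:T}\notin U).\tag{2}$$
That is, when the window slides by one step, entering a set is at most $\Gamma$ times as likely as leaving it.

**Theorem 3.1 (Testable implications).** *Let $T\ge1$ and let $Q$ be any law on $\mathcal X^{T+1}$ with a density. If $Q$ is $\Gamma$-balanced, then $\beta_N(Q)=\alpha$ for every $N$. Otherwise, $\beta_N(Q)\to1$ as $N\to\infty$.*

Thus (2) exhausts the empirical content of stationarity with a warm start. The Markov property and ergodicity add nothing testable.

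### 3.2. Test Statistic and the p-value

We fit a transition model on half of the subjects. Each remaining subject shows the model one segment, and the model guesses whether it is early or late. It abstains unless its likelihood ratio is more extreme than the null allows.

**Algorithm 1** Segment test

1. **Input:** the trajectories, $\Gamma$, $\alpha$ and a threshold $z>1$.
2. Split the subjects into $\mathcal I_1$ and $\mathcal I_2$, with $|\mathcal I_2|=\lfloor N/2\rfloor$.
3. Fit positive transition densities $\widehat p_0,\dots,\widehat p_{T-1}$ on $\mathcal I_1$. Substitute them in (1) to obtain $\widehat\ell_j$.
4. For each $i\in\mathcal I_2$, independently draw a uniform lag $J_i\in\{1,\dots,T\}$ and a fair sign $Z_i$. Let $W_i=X_{i,0:T-J_i}$ if $Z_i=-1$, and $W_i=X_{i,J_i:T}$ otherwise.
5. Set $\widehat Z_i=\operatorname{sgn}\widehat\ell_{J_i}(W_i)$ if $|\widehat\ell_{J_i}(W_i)|>z\gamma$, and $\widehat Z_i=0$ otherwise.
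6. Count the guesses, $n_g=\sum_i|\widehat Z_i|$, and the correct ones, $n_c=\sum_i\mathbb I(\widehat Z_i=Z_i)$.
7. **Output:** $\mathrm{pval}=\mathbb P\{\mathrm{Bin}(n_g,\Gamma/(1+\Gamma))\ge n_c\}$. Reject if $\mathrm{pval}\le\alpha$.

**Theorem 3.2 (Size).** *Under $H_0(\Gamma)$, we have $\mathbb P(\mathrm{pval}\le\alpha)\le\alpha$ for all $N\ge2$, all $T\ge1$ and every fitting method.*

### 3.3. Theoretical Analysis

Consider a sequence of problems in which $T\to\infty$, $\gamma$ stays bounded, and
$$n:=N\gamma^2\to\infty .$$
This covers both fixed $\Gamma>1$ and $\Gamma\to1$. Put
$$L=\min(T,\log n),\qquad r=\gamma/\sqrt{TL}.$$
The following conditions concern the alternative $Q$ only.

**Condition 3.3.** For a constant $c_0>0$ we have $c_0\le k_0\le1/c_0$, and $\omega_0$ is the invariant density of $k_0$.

**Condition 3.4.** The variation $V=\sum_{t=0}^{T-2}\|\log(p_{t+1}/p_t)\|_\infty$ is $O(r)$.

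**Condition 3.5.** The errors $e_t=\|\log(\widehat p_t/p_t)\|_\infty$ satisfy $\max_te_t=O_p(r)$ and $T^{-1}\sum_te_t^2=o_p(r^2)$.

Condition 3.3 says that the system is regular and is in equilibrium until it begins to change. Condition 3.4 places the alternative on the scale of the boundary. It allows any number of abrupt or gradual changes, in any directions. Condition 3.5 is needed only for the power of Algorithm 1, and Section 4.3 verifies it in an example.

Define
$$\rho(z)=\max_{1\le j\le T}Q\big(|\ell_j(X_{0:T-j})|>z\gamma\big).$$

**Theorem 3.6 (Detection boundary).** *Assume Conditions 3.3 and 3.4.*

*(i) If $n\rho(z)\to0$ for some fixed $z\in(0,1)$, then $\beta_N(Q)\to\alpha$.*

*(ii) If $n\rho(z')\to\infty$ for some fixed $z'>1$ and Condition 3.5 holds, then Algorithm 1 with any fixed $z\in(1,z')$ has power tending to one.*

For fixed $\Gamma$, the quantity $n\rho(z)$ is proportional to the expected number of subjects whose own likelihood ratio, at the best lag, lies outside $[\Gamma^{-z},\Gamma^z]$. Part (i) says that evidence below $\Gamma$ per subject cannot be pooled by any valid test, even though every subject experiences the change.

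To evaluate the boundary, let $\mathbb E_0$ denote expectation over one equilibrium transition of $k_0$, and define
$$\sigma_j^2=\sum_{t=0}^{T-j-1}\mathbb E_0\log^2\frac{p_{t+j}(S'|A,S)}{p_t(S'|A,S)},\qquad\sigma=\max_j\sigma_j .$$

**Theorem 3.7 (Sharp constant).** *Assume Conditions 3.3 and 3.4, $\log n=o(T)$, and*
$$\frac{\sigma\sqrt{2\log(N\log^2\Gamma)}}{\log\Gamma}\to\kappa .$$
*If $\kappa<1$, then $\beta_N(Q)\to\alpha$. If $\kappa>1$ and Condition 3.5 holds, then Algorithm 1 with any fixed $z\in(1,\kappa)$ has power tending to one.*

The critical change per transition is thus of order $\gamma/\sqrt{T\log n}$. This is the parametric rate $(NT)^{-1/2}$ multiplied by $\sqrt{n/\log n}$. Subjects and time points therefore stop being interchangeable once the allowed departure from equilibrium exceeds the order $N^{-1/2}$. For every fixed $\Gamma>1$, the rate is $(T\log N)^{-1/2}$.

This does not contradict Wang et al. (2023). It shows that, without an equilibrium start, any polynomial gain in $N$ must come from further assumptions, such as their nuisance rates.

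## 4. Examples

### 4.1. The Shape of the Change

Fix $k_0$ and let $p_t=p_0\{1+\delta f(t/T)\xi\}$. Here $\xi(s,a,s')$ is bounded, has conditional mean zero under $p_0$, and satisfies $\mathbb E_0\xi^2=1$. The profile $f$ has bounded variation and $f(0)=0$. Expanding the logarithm and taking Riemann sums gives $\sigma^2=T\delta^2\{\|f\|_\star^2+o(1)\}$, where
$$\|f\|_\star^2=\sup_{0\le u\le1}\int_0^{1-u}\{f(x+u)-f(x)\}^2dx .$$
When $\|f\|_\star>0$, Theorem 3.7 places the boundary at
$$\delta^*=\frac{\gamma}{\|f\|_\star\sqrt{2T\log n}} .$$
The quantity $\|f\|_\star^2$ replaces the variance of $f$, which governs parametric detection and gives the usual CUSUM weight.

| Profile | $\lVert f\rVert_\star^2$ | Variance of $f$ |
|---|---|---|
| One change at $\theta$ | $\min(\theta,1-\theta)$ | $\theta(1-\theta)$ |
| Linear drift, $f(x)=x$ | $4/27$ | $1/12$ |
| Temporary change on $[1/3,2/3)$ | $2/3$ | $2/9$ |

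The first row gives the formula in the abstract. The two criteria can rank alternatives differently: the temporary change has a smaller variance than a change at the midpoint, but is easier to detect here.

### 4.2. A Toy Example with Very Many Subjects

Let $p_0$ and the policy be uniform. Let $\xi=\pm1$ according to which half of the state space contains $s'$. Suppose that $p_t$ switches from $1$ to $1+\delta\xi$ at time $t_0$, that $m=\min(t_0,T-t_0)$ is of order $T$, and that $m^{-1}\log n\to y\in(0,\infty]$.

For $\delta=O(\gamma/T)$, each $\ell_j(X_{0:T-j})$ equals $\delta$ times a sum of at most $m$ independent fair signs, up to $o(\gamma)$. There are exactly $m$ signs when $j=t_0$. Cramér's theorem and Theorem 3.6 give the boundary $\delta^*=\gamma/(mx)$. Here $x=1$ if $y\ge\log2$, and otherwise $x\in(0,1)$ solves
$$\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)=y .$$
Beyond about $2^m/\gamma^2$ subjects, further subjects do not move the boundary.

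### 4.3. Learning the Transition Function

Suppose every $p_t$ is constant on the cells of a known, fixed, finite partition in the current and next state. Divide time into $\lfloor L\rfloor$ windows of nearly equal length, and estimate $p_t$ by the transition frequencies in its window.

By Conditions 3.3 and 3.4, the number of visits to a state-action cell in a window dominates a binomial variable with mean of order $NT/L$. Each transition count, centered by its conditional means, is a martingale with variance $O(NT/L)$. Apply Chebyshev's inequality and a union bound over the windows. Each estimate is then within
$$O_p(L/\sqrt{NT})=O_p(rL^{3/2}/\sqrt n)=o_p(r)$$
of a convex combination of the true values in its window, uniformly.

Hence $e_t\le V_I+o_p(r)$, where $V_I$ is the variation within the window $I$ containing $t$. Since $\sum_IV_I\le V$, we obtain $T^{-1}\sum_te_t^2\le O(V^2/L)+o_p(r^2)$, and Condition 3.5 holds. On this class, Algorithm 1 attains the boundary without knowing the number, times or directions of the changes.

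## 5. Discussion

A density ratio bound is enough to test stationarity, and the segment test extracts asymptotically all the detection ability that this assumption provides. The resulting boundary favors long studies over large ones. The constant $\Gamma$ is a sensitivity parameter: rejection means that either the dynamics changed or the density ratio left $[\Gamma^{-1},\Gamma]$.

The results have limits. The behavior policy must be time-invariant. Validity uses a ratio bound at each time, which is stronger than a bound on the pooled densities of Wang et al. (2023), although the lower bound applies under either. The least favorable null models have irregular transitions and policies, and may mix slowly. Smoothness, a known policy or a known mixing time may therefore permit better tests. Finally, the optimality is asymptotic, and we have not assessed finite-sample power.

## A. Proof for Theorem 3.1

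Call a finite measure $P$ on $\mathcal X^{T+1}$ *shift-consistent* if $P_{0:T-1}=P_{1:T}$. Such a measure gives equal mass to the two events in (2). Therefore
$$P\text{ shift-consistent and }cP\le Q\le\Gamma cP\quad\Longrightarrow\quad Q\text{ is }\Gamma\text{-balanced}.\tag{3}$$

Every law in $H_0^w(\Gamma)$ satisfies the premise, with $P$ the equilibrium law. Suppose $Q$ violates (2) at $U$. The bounded variable $\mathbb I(\text{enter }U)-\Gamma\,\mathbb I(\text{leave }U)$ then has positive mean under $Q$ and nonpositive mean under every null. Hoeffding's inequality gives $\beta_N(Q)\to1$.

Now suppose $Q$ is balanced, and fix $N$. It suffices to approximate $Q^{\otimes N}$ in total variation by mixtures of $N$-fold products of null laws.

**Step 1. Discretize.** Partition $[0,1]^d$ into equal cubes, and call a pair of a cube and an action a *letter*. Let $q$ be the law of the word of $T+1$ letters under $Q$. Let $\bar Q$ draw a word from $q$ and then draw the states independently and uniformly in their cubes. As the mesh tends to zero, $\bar Q\to Q$ in total variation.

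**Step 2. Find a circulation.** Form the directed graph whose vertices are the words of length $T$. Each word of length $T+1$ is an edge from its prefix to its suffix.

Hoffman's theorem states that a finite directed graph with edge bounds $0\le l\le u$ has a circulation between $l$ and $u$ if and only if, for every vertex set, the total of $l$ on entering edges is at most the total of $u$ on leaving edges. By (2), it applies with $l=q/\Gamma$ and $u=q$. After normalization we obtain a probability $\pi$ on edges with equal prefix and suffix marginals, and with $c\pi\le q\le\Gamma c\pi$ for some $c>0$.

Define a chain $(H_t)$ on the support of $\pi$. From an edge $e$, it draws the next edge from $\pi$ conditioned on the prefix being the suffix of $e$. This preserves $\pi$. If $H_0\sim q$, the first letters of $H_0,\dots,H_T$ spell the word $H_0$, and so have law $q$.

Modify the chain to restart from $\pi$ with probability $\zeta>0$ at each step. It becomes uniformly ergodic and still preserves $\pi$. Its path law changes by at most $T\zeta$.

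**Step 3. Hide the chain in the state.** Suppose $e_C\ge1$ edges in the support of $\pi$ begin with the cube $C$. Cut $C$ into $me_C$ pieces of equal volume, and allocate $m$ pieces to each such edge, uniformly at random.

Given the allocation, draw $S_t$ uniformly from the pieces of $H_t$, and let $A_t$ be the action in the first letter of $H_t$. From unused cubes, let the process restart. Since $S_t$ determines $H_t$, this is an MDP with a time-invariant transition density and a time-invariant policy. It belongs to $H_0^w(\Gamma)$.

Condition on the $N$ hidden paths and average over the allocation. With probability at least $1-N^2(T+1)^2/m$, all observed states lie in different pieces. Given this event, symmetry makes their pieces a uniform tuple of distinct pieces of the prescribed cubes. Both statements also hold for independent uniform draws from those cubes.

The mixture is therefore within $NT\zeta+2N^2(T+1)^2/m$ of $\bar Q^{\otimes N}$. Let $m\to\infty$, $\zeta\to0$, and the mesh tend to zero. ∎

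## B. Proof for Theorem 3.2

Condition on the training data and on all pairs $(J_i,W_i)$. The guesses are then fixed and the signs $Z_i$ are independent. By (1), the conditional odds of $Z_i=1$ lie in $[\Gamma^{-1},\Gamma]$. Each guess is thus correct with probability at most $\Gamma/(1+\Gamma)$, and $n_c$ is stochastically dominated by $\mathrm{Bin}(n_g,\Gamma/(1+\Gamma))$. ∎

## C. Proof for Theorem 3.6

Inequalities below hold for all sufficiently late members of the sequence of problems.

### C.1. Basic Estimates

Let $P^0$ be the law of the two-sided equilibrium chain with kernel $k_0$. Put $u_t=\log(k_t/k_0)=\log(p_t/p_0)$, extended to be constant for $t\le0$ and for $t\ge T-1$. For $m\ge0$, each norm $\|u_{t+m}-u_t\|_\infty$ is at most $V$, and their sum over $t$ is at most $mV$. Hence
$$\sum_t\|u_{t+m}-u_t\|_\infty^2\le mV^2.\tag{4}$$
Fix a constant $M$ with $V\le Mr$. Call a Markov kernel $k$ *near* if $\|\log(k/k_0)\|_\infty\le Mr$.

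**Lemma C.1.** *Let $X$ be a chain with near kernels and any initial law. Let $\Sigma=\sum_tv_t(X_t,X_{t+1})$ have at most $2T$ terms, each $v_t$ being the log ratio of two near kernels. Suppose $\sum_t\|v_t\|_\infty^2\le a^2Tr^2$ for a constant $a>0$. Then, uniformly over these choices:*

*(a) $\mathbb P(|\Sigma|>4a\gamma)\le2n^{-4}$;*

*(b) $\Sigma/\gamma\to0$ in probability, and $\mathbb E(e^{|\Sigma|}-1)^4=O(\gamma^4)$.*

*Proof.* If $v=\log(k'/k)$, then $\int k(e^v-1)\,dx'=0$, so $\int kv\,dx'=O(r^2)$. Replacing $k$ in the last integral by another near kernel changes it by $O(r^2)$. The conditional means of the terms therefore add up to $O(Tr^2)=O(\gamma^2/L)=o(\gamma)$.

By the Azuma–Hoeffding inequality, the remaining martingale exceeds $y\gamma$ in absolute value with probability at most $2\exp\{-y^2L/(2a^2)\}$. This gives (b), since $L\to\infty$ and $\gamma$ is bounded. Taking $y=3a$ gives (a) when $L=\log n$. When $L=T$, the Cauchy–Schwarz inequality gives $|\Sigma|\le\sqrt2a\gamma$ surely. ∎

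**Lemma C.2.** *If a chain starts from $\omega_0$ and its kernels satisfy $|k/k_0-1|\le\zeta$, then all its marginal densities are $\omega_0\{1+O(\zeta)\}$, uniformly.*

*Proof.* The $L^1$ distances $d_t$ from $\omega_0$ satisfy $d_{t+1}\le(1-c_0)d_t+\zeta$, so $d_t\le\zeta/c_0$. One more transition bounds the pointwise difference by $(d_t+\zeta)/c_0$. Finally, $\omega_0\ge c_0$. ∎

Put $\Lambda_m=\sum_{t=0}^{T-1}u_t(X_{m+t},X_{m+t+1})$. Under $e^{\Lambda_m}P^0$, the window $X_{m:m+T}$ has law $Q$. With $B=4M$, Lemma C.1 gives $P^0(|\Lambda_m|>B\gamma)\le2n^{-4}$ and $Q(|\Lambda_0|>B\gamma)\le2n^{-4}$. Hence, for every event $E$ determined by $X_{0:T}$,
$$P^0(E)\le e^{B\gamma}Q(E)+2n^{-4},\qquad Q(E)\le e^{B\gamma}P^0(E)+2n^{-4}.\tag{5}$$

### C.2. Proof of Part (i)

We construct a balanced law at squared Hellinger distance $o(1/N)$ from $Q$.

Call a family of events *negligible* if their $P^0$-probabilities are uniformly $o(1/n)$. By (5) and the hypothesis, the events $\{|\ell_j(X_{0:T-j})|>z\gamma\}$ are negligible.

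Put $\eta=(1-z)/8$. Fix an integer $K\ge2$ so large that $b=\lceil(T+1)/K\rceil$ satisfies $3bV^2\le(\eta/4)^2Tr^2$. By Lemma C.1, any sum of the form considered there obeys
$$\sum_t\|v_t\|_\infty^2\le3bV^2\quad\Longrightarrow\quad\{|\Sigma|>\eta\gamma\}\text{ is negligible}.\tag{6}$$
Constants below may depend on $K$.

**Step 1. Quiet and loud blocks.** Let $Y_i=X_{ib:ib+b-1}$ for $i\in\mathbb Z$, and let $\nu$ be the law of one block under $P^0$. The *frame* $Y=(Y_0,\dots,Y_K)$ contains $X_{m:m+T}$ for all $0\le m\le b$.

Relative to a product of copies of $\nu$, consecutive blocks have a density with one factor $k_0(x,x')/\omega_0(x')\in[c_0^2,c_0^{-2}]$ for each junction. In particular, given a run of consecutive blocks, the adjacent block on either side has $\nu$-density at most $c_0^{-2}$.

For a block $y=(x_0,\dots,x_{b-1})$ and $0\le i\le K$, define
$$g_i(y)=\sum_{t=0}^{b-2}u_{ib+t}(x_t,x_{t+1}).$$
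Call $y$ *quiet* if $\max_i|g_i(y)|\le\eta\gamma/(K+1)$, and *loud* otherwise. By Lemma C.1(b), $\vartheta:=\nu(\text{loud})\to0$.

**Step 2. A weight that ignores position.** Consider a string $\mathbf y=(y_0,y_1,\dots)$ of $K$ or $K+1$ blocks, and let $I$ be the set of its loud positions. Call an integer $h$ *admissible* if $I+h\subseteq\{0,\dots,K\}$. For such $h$, put
$$G_h(\mathbf y)=\sum_{i\in I}g_{i+h}(y_i).$$
Let $\Phi(\mathbf y)$ be $\frac12(\max_hG_h+\min_hG_h)$, truncated to $[-(B+1)\gamma,(B+1)\gamma]$. It is zero when $I$ is empty. Adding a quiet block at either end of a string of $K$ blocks leaves $\Phi$ unchanged.

We claim that for each $0\le m<b$, outside a negligible event,
$$|\Lambda_m-\Phi(Y)|\le(1-\eta)\gamma/2.\tag{7}$$

First compare $\Lambda_m$ with $\sum_{i=0}^Kg_i(Y_i)$. On shared transitions their difference has terms $u_{t-m}-u_t$. There are at most $b+2K$ other terms, from junctions and ends, each of norm at most $V$. By (4), the implication (6) applies. Dropping the quiet blocks costs at most another $\eta\gamma$. Thus, outside a negligible event,
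$$|\Lambda_m-G_0(Y)|\le2\eta\gamma.\tag{8}$$

Next fix $-K\le h<h'\le K$ with $\Delta=h'-h\le K$. Let $E$ be the event that $I$ is nonempty, both shifts are admissible, and
$$|G_{h'}(Y)-G_h(Y)|>(z+3\eta)\gamma.$$
Define
$$D(Y)=\sum_{i=0}^{K-\Delta}\{g_{i+\Delta}(Y_i)-g_i(Y_i)\}.$$
This sum differs from $\ell_{\Delta b}$, evaluated on the early segment, in at most $b+2K$ terms of norm at most $V$. By (6), the event $\{|D(Y)|>(z+\eta)\gamma\}$ is negligible.

Given the frame, the $K$ blocks on each side of it are all quiet with probability at least $1-2Kc_0^{-2}\vartheta\ge1/2$. Suppose that this happens and $E$ occurs. The shifted frame $Y'=(Y_{-h},\dots,Y_{K-h})$ then has loud set exactly $I+h$, which lies in $\{0,\dots,K-\Delta\}$. Its loud blocks contribute $G_{h'}(Y)-G_h(Y)$ to $D(Y')$, and its quiet blocks contribute at most $2\eta\gamma$ in absolute value. Hence $|D(Y')|>(z+\eta)\gamma$. By stationarity,
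$$P^0(E)\le2P^0\{|D(Y)|>(z+\eta)\gamma\}=o(1/n).$$

There are boundedly many pairs $(h,h')$. So, outside a negligible event, all admissible values $G_h(Y)$, including $G_0(Y)$, lie in an interval of length $(z+3\eta)\gamma$. By (8), the untruncated weight is then within $(z+7\eta)\gamma/2=(1-\eta)\gamma/2$ of $\Lambda_m$. The truncation is inactive when also $|\Lambda_m|\le B\gamma$. This proves (7).

**Step 3. Make the weighted measure invariant under a block shift.** Let $F=e^\Phi P^0$, viewed as a measure on frames. Superscripts $-$ and $+$ will denote marginals on the first and last $K$ blocks.

Given $K$ consecutive blocks, an adjacent block is quiet with probability $1-O(\vartheta)$, and adding it then leaves $\Phi$ unchanged. Also $\Phi=O(\gamma)$. Therefore $F^-$ and $F^+$ both have density $e^\Phi+O(\gamma\vartheta)$ relative to the $P^0$-law of $K$ blocks. With $\mu=\nu^{\otimes K}$, it follows that
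$$|F^+-F^-|\le\varepsilon\mu\quad\text{for some }\varepsilon=o(\gamma).$$

The measure $\chi=\varepsilon\mu+F^+-F^-$ has mass $\varepsilon$ and satisfies $0\le\chi\le2\varepsilon\mu$. Consider $\chi\otimes\mu$ on $2K$ blocks. Let $R$ be the sum, over $i=0,\dots,K-1$, of its marginals on blocks $i,\dots,i+K$. Telescoping gives
$$R^--R^+=\chi-\varepsilon\mu=F^+-F^-.$$
So $P^1=F+R$ satisfies $(P^1)^-=(P^1)^+$. Moreover, $0\le R\le2K\varepsilon\nu^{\otimes(K+1)}$, which yields
$$\Psi:=\log\frac{dP^1}{dP^0}=\Phi+o(\gamma)\quad\text{uniformly}.\tag{9}$$

**Step 4. Clip and average.** Let $\Lambda_m'$ be the point of $[\Psi-\gamma/2,\Psi+\gamma/2]$ closest to $\Lambda_m$. By (7) and (9), the events $\{\Lambda_m'\ne\Lambda_m\}$ are negligible. Also $\Lambda_m'=O(\gamma)$.

Write $H$ for the $L^2$ distance between square roots of densities. Split the integral according to whether $|\Lambda_m|\le B\gamma$. On the second part, use the Cauchy–Schwarz inequality and Lemma C.1. Uniformly in $m$,
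$$H^2(e^{\Lambda_m}P^0,e^{\Lambda_m'}P^0)\le O(\gamma^2)\,o(1/n)+O(\gamma^2)\,n^{-2}=o(1/N).$$

Define two measures on $\mathcal X^{T+1}$:
$$P=\frac1b\sum_{m=0}^{b-1}P^1_{m:m+T},\qquad Q'=\frac1b\sum_{m=0}^{b-1}\big(e^{\Lambda_m'}P^0\big)_{m:m+T}.$$
By construction, $\Gamma^{-1/2}P\le Q'\le\Gamma^{1/2}P$. By Step 3,
$$P_{0:T-1}-P_{1:T}=b^{-1}\big(P^1_{0:T-1}-P^1_{b:b+T-1}\big)=0.$$
Hence (3) shows that the normalization $Q''$ of $Q'$ is $\Gamma$-balanced. It also has a density.

The squared distance $H^2$ is convex and decreases under marginalization, so $H^2(Q,Q')=o(1/N)$. Normalizing at most doubles $H$. Consequently,
$$d_{TV}(Q^{\otimes N},Q''^{\otimes N})\le\sqrt N\,H(Q,Q'')\to0.$$
Theorem 3.1 gives $\beta_N(Q'')=\alpha$, and part (i) follows. ∎

### C.3. Proof of Part (ii)

Put $\eta=\min(z-1,z'-z)/2$. By Condition 3.5, if $M$ is large, then with probability arbitrarily close to one the kernels formed from $\widehat p_t$ and the true policy are near, and $\sum_te_t^2\le(\eta/8)^2Tr^2$. Condition on such a training sample, and drop the subject index.

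The difference $\widehat\ell_J-\ell_J$ consists of two sums covered by Lemma C.1 with $a=\eta/8$. Hence the event
$$E=\{|\widehat\ell_J(W)-\ell_J(W)|>\eta\gamma\}$$
has probability at most $4n^{-4}$.

**Step 1. There are enough guesses.** Let $j_0$ attain $\rho(z')$. Suppose $|j-j_0|\le\theta T$. By (4), the terms of $\ell_j(X_{0:T-j})-\ell_{j_0}(X_{0:T-j_0})$ have squared norms adding up to at most $2\theta TV^2$. For a sufficiently small constant $\theta>0$, Lemma C.1 gives
$$Q\{|\ell_j(X_{0:T-j})|>(z'-\eta)\gamma\}\ge\rho(z')-2n^{-4}.$$
With probability at least $\theta/2$, the algorithm selects such a lag and the early segment. Since $z'-2\eta\ge z$, the probability $q$ of making a guess satisfies $q\ge\theta\rho(z')/2-6n^{-4}$. Thus $nq\to\infty$.

**Step 2. The guesses are too accurate for the null.** By (1) and Lemma C.2, the exact log likelihood ratio is $\ell^*=\ell_J(W)+O(r)$, and $r=o(\gamma)$. Also $\mathbb E(Z\mid J,W)=\tanh(\ell^*/2)$. Define
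$$\Xi=Z\widehat Z-|\widehat Z|\tanh(\gamma/2).$$

If a guess is made outside $E$, then $\widehat Z\ell^*\ge(1+\eta/2)\gamma$. Since $\gamma$ is bounded, $\mathbb E(\Xi\mid J,W)\ge c\gamma$ there, for a constant $c>0$.

On $E$, the conditional mean is at least $-|\ell^*|-\gamma$. By the Cauchy–Schwarz inequality and Lemma C.1(b), this costs $O(\gamma n^{-2})$ in expectation. Therefore $\mathbb E\Xi\ge c\gamma q/2$. Clearly $\mathbb E\Xi^2\le4q$.

Since $nq\to\infty$, Chebyshev's inequality shows that, with probability tending to one,
$$\sum_i\Xi_i\ge c|\mathcal I_2|\gamma q/4,\qquad n_g\le2|\mathcal I_2|q.$$
Finally, $\sum_i\Xi_i=2\{n_c-n_g\Gamma/(1+\Gamma)\}$. Hoeffding's inequality gives, for a constant $c'>0$,
$$\mathrm{pval}\le\exp\Big\{-\frac{(\sum_i\Xi_i)^2}{2n_g}\Big\}\le e^{-c'nq}\to0.\qquad∎$$

## D. Proof for Theorem 3.7

Here $L=\log n=o(T)$. Take any sequence of lags $j$. Since $L\sigma_j^2/\gamma^2$ is bounded, we may pass to a subsequence along which it converges to some $w$.

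Fix $y\in\mathbb R$ and put $\tau=yL/\gamma$, so that $\tau r=y\sqrt{L/T}\to0$. For $0\le t<T-j$, let
$$v_t=u_{t+j}-u_t,\qquad m_t(x)=\int k_0v_t^2\,dx',\qquad\psi_t(x)=\log\int k_0e^{\tau v_t}\,dx'.$$
The proof of Lemma C.1 shows that $\int k_0v_t\,dx'=O(r^2)$. A Taylor expansion therefore gives
$$\psi_t=\tau^2m_t/2+O(|\tau|r^2+|\tau r|^3).$$
The remainders add up to $O(1)+O(L\sqrt{L/T})=o(L)$.

Let $\widetilde{\mathbb E}$ refer to the chain with initial density $\omega_0$ and kernels $k_0e^{\tau v_t-\psi_t}=k_0\{1+o(1)\}$. Put $A=\frac{\tau^2}2\sum_tm_t(X_t)$. Then
$$\mathbb E_{P^0}e^{\tau\ell_j}=\widetilde{\mathbb E}\,e^{\sum_t\psi_t(X_t)}=e^{o(L)}\,\widetilde{\mathbb E}\,e^A.$$

By Lemma C.2, $\widetilde{\mathbb E}A=L\{wy^2/2+o(1)\}$. Each summand of $A$ is $O(L/T)$. The tilted kernels are at least $c_0/2$, so the influence of $X_t$ on later conditional means decays geometrically. The Doob martingale of $A$ thus has increments $O(L/T)$. Jensen's inequality and Hoeffding's lemma yield
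$$0\le\log\widetilde{\mathbb E}e^A-\widetilde{\mathbb E}A\le O(L^2/T)=o(L).$$
We have shown that $L^{-1}\log\mathbb E_{P^0}\exp(Ly\ell_j/\gamma)\to wy^2/2$ for every real $y$.

This limit is finite and differentiable everywhere. The Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6) then gives a large deviation principle for $\ell_j/\gamma$ with speed $L$, whose rate function is the Legendre transform of the limit. Thus, for every $x>0$,
$$L^{-1}\log P^0(|\ell_j|>x\gamma)\to-x^2/(2w),\tag{10}$$
where the limit is $-\infty$ if $w=0$. We always have $2w\le\kappa^2$, with equality when $j$ maximizes $\sigma_j$.

If $\kappa<1$, take $x\in(\kappa,1)$ and let $j$ attain $\rho(x)$. By (10) and (5), every subsequence has a further subsequence along which $n\rho(x)\to0$. Hence $n\rho(x)\to0$, and Theorem 3.6(i) applies.

If $\kappa>1$, take $z'\in(z,\kappa)$ and let $j$ maximize $\sigma_j$. By (10) and (5), $n\rho(z')\ge n^{1-z'^2/\kappa^2+o(1)}\to\infty$, and Theorem 3.6(ii) applies. ∎
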